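# Few-Shot Representation Learning at the Minimax Rate, from Two Samples per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees $n_1$ samples from each of $T$ regression tasks that share a $k$-dimensional representation from a class $\Phi$, and then $n_2$ samples from a new task. Du, Hu, Kakade, Lee and Lei (2020) proved a fast rate for the new task. For general classes, their bound and its refinements need at least $k$ samples per source task, and they contain a term $k/n_1$ that no number of tasks removes. We remove both restrictions. For every class of complexity $\mathcal C$, every common input distribution, labels with bounded conditional second moment, and every $n_1\ge2$, we obtain the few-shot excess risk
$$
O\bigg(\frac{\mathcal C}{n_1T}+\min\bigg\{\frac{\mathcal C}{\lambda_kn_1^2T},\ \frac1{n_1}\sqrt{\frac{k\mathcal C}{T}}\bigg\}+\frac k{n_2}\bigg),
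$$
where $\lambda_k\ge0$ measures task diversity and need not be known. The features need no moment or concentration assumption, and the result covers deep ReLU networks with unconstrained weights. The rate is minimax optimal up to a constant over classes of complexity $\mathcal C$, and one sample per task is not enough. Under the concentration hypotheses of Du et al., least squares attains the same rate with noise-level scaling. Our analysis also sharpens their theorem for linear representations.

## 1 Introduction

Pretraining is meant to replace data from a new task by data from old ones. One fits a feature map to many source tasks, freezes it, and fits only a linear head to the target task. Ideally, the quality of the feature map would be governed by the total number $n_1T$ of source samples.

Du et al. (2020) gave guarantees of this kind for least squares. For linear maps from $\mathbb R^d$ to $\mathbb R^k$ they proved the rate $\tilde O(\frac{dk}{n_1T}+\frac k{n_2})$, assuming $n_1\gg d$ and $n_1\gtrsim n_2$ (their Theorem 4.1). For a general class they replaced $dk$ by a squared Gaussian width, assuming that feature covariances concentrate uniformly over $\Phi$ within each task (their Theorem 5.1). That squared width is at least of order $kT$, because it counts the parameters of the $T$ source heads. Zhang et al. (2024) lowered the sample requirement to $n_1\gtrsim k+\mathcal C/T$, under regularity conditions on the features, with the rate
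$$
\frac{\mathcal C}{n_1T}+\frac k{n_1}+\frac k{n_2}.
$$
These bounds say nothing when $n_1<k$, and they stop improving once $T$ exceeds $\mathcal C/k$. Their middle term is the cost of estimating the source heads, which the target task never uses. This leads us to ask:

> *How well can a general representation be learned when the individual source tasks cannot be?*

We answer this question up to constant factors, for source and target tasks with a common input distribution.

First, we prove the rate in the abstract for all $n_1\ge2$. The representation error tends to zero as $T$ grows, even if $n_1=2$ and $k$ is large. For example, take ReLU networks with $D$ weights and $L$ layers, and tasks with $\lambda_k\asymp1/k$. The rate is then $\tilde O\big(\frac{DL}{n_1T}(1+\frac k{n_1})\big)+O(\frac k{n_2})$ under any input distribution.

Second, we return to least squares with Gaussian noise and concentrated covariances. There we replace $k/n_1$ by a term that vanishes with $T$, allowing different input distributions across tasks. In the linear theorem of Du et al., this removes both the condition number and the requirement $n_1\gtrsim n_2$.

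Third, we prove a matching lower bound that holds for all learners.

The main idea is to compare two representations without fitting any source head. The difference of their approximation errors is a quadratic function of the tasks. We estimate it in the geometry of the *pooled* inputs, which is known exactly, so no feature covariance has to concentrate.

**Organization.** Sections 2 and 3 cover earlier work and the setting. The results follow:

- Section 4 treats general representations under arbitrary inputs.
- Section 5 treats least squares under concentrated covariances.
- Section 6 gives the lower bound.

Section 7 concludes, and the appendices contain the proofs.

## 2 Related Work

Guarantees for general representation classes go back to Baxter (2000) and Maurer et al. (2016). After Du et al. (2020), they were extended to nonlinear heads by Tripuraneni et al. (2020) and Watkins et al. (2023), and to non-identical and dependent inputs by Zhang et al. (2024). All these bounds contain a per-task term that does not vanish as $T\to\infty$. To our knowledge, Zhang et al. have the best previous fast rate for general classes with linear heads.

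More is known for linear classes (Kong et al., 2020; Tripuraneni et al., 2021; Duchi et al., 2022). Niu et al. (2024) found a two-phase rate for subspace estimation, with terms in $1/(n_1T)$ and $1/(n_1^2T)$. Cai et al. (2026) made its dependence on the task spectrum sharp. These results use subgaussian, well-conditioned inputs and spectral methods. Our theorem shows that the two phases persist for arbitrary classes and inputs. Meunier et al. (2023) treat subspaces of a reproducing kernel Hilbert space under smoothness conditions. Aliakbarpour et al. (2024) study classification with halfspace heads and about $k$ samples per task.

Several of our tools are borrowed. Multiplying two independent halves of a task appears in Kong et al. (2020), Meunier et al. (2023) and Niu et al. (2024). Using pairs of observations is classical for sparse functional data (Hall et al., 2006). We use bounded influence functions (Catoni, 2012), Gaussian smoothing (Catoni and Giulini, 2017), and spectral reweighting analyzed by duality and Gaussian rounding (Diakonikolas et al., 2020; Depersin and Lecué, 2022). We select by pairwise comparisons, as do Baraud et al. (2017).

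## 3 Notation and Setup

**Notation.** Let $N=n_1T$. We assume $k\le N$, since our upper bounds are trivial otherwise. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The matrix $P_A$ projects onto the column span of $A$, and $P^\perp=I-P$. The norm of $L^2(p)$ is $\|\cdot\|_p$. A bar, as in $\bar g$, means clipping to $[-1,1]$. The letter $C$ and the symbols $O(\cdot)$, $\lesssim$, $\asymp$, $\gg$ involve only universal constants. A net of a set is always a subset of it. We take the usual measurability conditions for granted.

**Problem Setup.** Let $\Phi$ be a class of maps $\phi:\mathsf X\to\mathbb R^k$, and let $V_\phi=\{\langle w,\phi\rangle:w\in\mathbb R^k\}$. For a list $X$ of inputs, $\phi(X)$ is the matrix with one feature vector per row. Source task $t\in[T]$ provides $n_1$ i.i.d. samples, and the target task $T+1$ provides $n_2$. The datasets are independent. Task $t$ has input distribution $p_t$ and inputs $X_t$.

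**Data assumption.** There is $\phi^*\in\Phi$ such that, in task $t$,
$$
\mathbb E[y\mid x]=f_t(x)=\langle w_t^*,\phi^*(x)\rangle .
$$
The source heads are fixed. The target head $w_{T+1}^*$ has a law $\nu$, which may be a point mass. The excess risk is $\mathrm{ER}(\hat f)=\frac12\|\hat f-f_{T+1}\|_{p_{T+1}}^2$, and we bound $\mathbb E_\nu\mathrm{ER}(\hat f)$. As in Du et al., the target sample is generated from $w^*_{T+1}$ and an independent seed (inputs and noise). Probabilities in the theorems refer to the source samples and this seed.

**Assumption 3.1 (coverage).** For some $\tau\ge1$, $\ \mathbb E_\nu[ww^\top]\preceq\frac\tau T\sum_{t\le T}w_t^*w_t^{*\top}$.

The assumptions of Du et al. on the heads give $\tau=O(1)$ for their random target, and $\tau=O(k)$ for a fixed one. Coverage does not require the source heads to span $\mathbb R^k$. It implies that every nonnegative quadratic form $Q$ on $V_{\phi^*}$ satisfies
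$$
\mathbb E_\nu Q(f_{T+1})\le\frac\tau T\sum_{t\le T}Q(f_t).\tag{1}
$$

When the sources share an input distribution $p$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $\frac1T(\mathbb E_p[f_tf_{t'}])_{t,t'\le T}$, padded with zeros. Set $\lambda_0=\infty$. Our rates are expressed through
$$
\varepsilon(u,s)=\frac u{n_1T}+\min_{0\le r\le k}\bigg\{\frac{s^2u}{\lambda_rn_1^2T}+\frac1{n_1}\sqrt{\frac{(k-r)u}T}\bigg\}.\tag{2}
$$
The choices $r=k$ and $r=0$ give the expression in the abstract.

**Definition 3.1 (complexity).** The class $\Phi$ has complexity at most $\mathcal C\ge1$ if, for every list $X$ of at most $2N$ inputs:

- (a) the set $\{P_{\phi(X)}:\phi\in\Phi\}$ has an $N^{-1/2}$-net in spectral norm of size at most $e^{\mathcal C}$;
- (b) the set $\{\bar g(X):g\in V_\phi,\ \phi\in\Phi\}$ has a $1/N$-net in $\ell_\infty$ of size at most $e^{\mathcal C}(3N)^{2k}$.

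Call $\Phi$ *piecewise polynomial* with parameters $(M,D,L)$, where $D\ge k$, if for every such $X$ the set $\{\phi(X):\phi\in\Phi\}$ is covered by the images of $M$ polynomial maps on $\mathbb R^D$ of degree at most $L$.

**Proposition 3.2 (examples).** One can take

- $\mathcal C=\max\{1,\log|\Phi|\}$ for a finite class;
- $\mathcal C=O(\log M+D\log(NkL))$ for a piecewise polynomial class.

In particular, $\mathcal C=O(dk\log N)$ for linear maps on $\mathbb R^d$, and $\mathcal C=O(DL\log(ND))$ for ReLU networks with $D\ge k$ unconstrained parameters and $L$ layers.

The proof is in Appendix A.1.

## 4 General Representations with Arbitrary Inputs

Besides coverage, this section needs one assumption.

**Assumption 4.1 (common inputs, bounded second moment).** All tasks have the same unknown input distribution $p$. For a known $s>0$, every task satisfies $\mathbb E[y^2\mid x]\le s^2$ for all $x$.

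The general theorem of Du et al. also assumes a common input distribution. Here the features may have no finite moments, and the noise may be heavy-tailed and depend on $x$. Unbounded regression functions are excluded; Section 5 allows them.

To describe the estimator, rescale the labels so that $s=1$. Discard one sample per task if necessary, so that $n_1$ is even. Given a failure probability $\delta$, put
$$
u=\mathcal C+\log(40/\delta).
$$

Let $\hat p$ be the empirical distribution of all $N$ source inputs, and let $\mathcal H=L^2(\hat p)$. Here and in Appendix A, a norm of a function without a subscript is the norm of $\mathcal H$. Let $P_\phi$ be the orthogonal projection of $\mathcal H$ onto $V_\phi$. For a pooled input $x$, define $\chi_x\in\mathcal H$ by $\langle\chi_x,g\rangle=g(x)$. We would like to minimize
$$
\mathcal E(\phi)=\frac1T\sum_{t\le T}\|P_\phi^\perp f_t\|^2 .
$$
The estimator rests on an identity for any two orthogonal projections $P,P'$:
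$$
\|P^\perp f\|^2-\|P'^\perp f\|^2=\langle P^\perp P'f,f\rangle-\langle P'^\perp Pf,f\rangle .\tag{3}
$$
Both sides equal $\|P'f\|^2-\|Pf\|^2$. The operator $P^\perp P'$ is small when the representations are close, so close representations can be compared with little noise.

**Source stage.** Choose $\Phi_0\subseteq\Phi$, as a function of $\hat p$ alone, giving a net as in Definition 3.1(a). For an ordered pair $(\phi,\phi')$ in $\Phi_0$, let $A=P_\phi^\perp P_{\phi'}$, and let $R$ project onto the range of $A$. Let $e_t$ be the $t$-th standard basis vector of $\mathbb R^T$. Turn each sample $(x,y)$ of task $t$ into a vector of $\mathcal H^T$:
$$
Z_i=\frac y{\sqrt{n_1}}\,e_t\otimes A\chi_x\ \ \text{(first half of the task)},\qquad
Z_j'=\frac y{\sqrt{n_1}}\,e_t\otimes R\chi_x\ \ \text{(second half)}.
$$
Let $\omega\in[0,1]^{N/2}$ minimize the function $J$ below, and set
$$
J(\omega)=\sum_i(1-\omega_i)+u\Big\|\sum_i\omega_iZ_iZ_i^\top\Big\|,\qquad
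\hat a=\sum_i\omega_iZ_i,\qquad
\hat Q=\frac{\|\hat a\|}{\sqrt u}\sum_j\sin\frac{\sqrt u\,\langle\hat a,Z_j'\rangle}{\|\hat a\|},\tag{4}
$$
with $\hat Q=0$ if $\hat a=0$. Put $S(\phi,\phi')=\hat Q(\phi,\phi')-\hat Q(\phi',\phi)$, and return
$$
\hat\phi\in\arg\min_{\phi\in\Phi_0}\max_{\phi'\in\Phi_0}S(\phi,\phi').
$$

**Target stage.** For each $\phi$, choose $\psi_1,\dots,\psi_{k'}\in V_\phi$ that form an orthonormal basis of the range of $P_\phi$. Define the grid of heads
$$
\mathcal G_\phi=\Big\{n_2^{-1/2}\sum_jz_j\psi_j:\ z\in\mathbb Z^{k'},\ \|z\|^2\le n_2\Big\}.
$$
With $\eta=1/128$ and the target samples $(x_i,y_i)$, let
$$
S'(g,g')=\sum_{i\le n_2}\sin\Big(\eta\big[(y_i-\bar g(x_i))^2-(y_i-\bar g'(x_i))^2\big]\Big)+\eta n_2\big(\|g-\bar g\|^2-\|g'-\bar g'\|^2\big).
$$
Let $\hat g$ minimize $\max_{g'}S'(g,g')$, where $g$ and $g'$ range over $\mathcal G_{\hat\phi}$. The predictor $\hat f$ is $\hat g$ clipped to $[-1,1]$, so it is a clipped linear head on $\hat\phi$.

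**Theorem 4.1 (main theorem for general representations).** *Let $\Phi$ have complexity at most $\mathcal C$, and let $n_1\ge2$, $n_2\ge1$ and $\delta\in(0,1)$. Under Assumptions 3.1 and 4.1, with probability at least $1-\delta$,*
$$
\mathbb E_\nu\mathrm{ER}(\hat f)\lesssim\tau s^2\,\varepsilon(u,s)+s^2\,\frac{k+\log\frac1\delta}{n_2}+\tau s^2\,\frac{k\log(N/\delta)}N .
$$

Appendix A contains the proof. The last term is absorbed by the second in the *few-shot regime* $\tau n_2\log(N/\delta)\le N$. The estimator uses neither $\tau$ nor the eigenvalues $\lambda_r$.

**Remark 4.1 (pooling).** Take constant $\tau$ and $\delta$ in the few-shot regime. The bound is $O\big(s^2(\frac{\mathcal C}{n_1T}+\frac k{n_2})\big)$ if either $n_1\gtrsim n_2$ or $n_1\lambda_k\gtrsim s^2$. In all cases $\varepsilon(u,s)\to0$ as $T/\mathcal C\to\infty$, with $n_1$ and $k$ fixed. For large $\tau$, the gain matters even when $n_1\ge n_2$. With a fixed target and $\tau\asymp k$, the bound of Du et al. contains a term $k^2/n_1$, which is absent here.

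**Remark 4.2 (misspecification).** The assumption $\phi^*\in\Phi$ is used only to show $\min_{\Phi_0}\mathcal E\le s^2/N$. For any other $\phi^*$, of any dimension, the theorem holds with the extra term $\tau\inf_{\phi\in\Phi}\mathcal E(\phi)$.

**Remark 4.3 (the scale $s$).** Under arbitrary inputs, $s^2$ cannot be replaced by the noise variance. Let $k\le n_2$, and let $\phi^*$ consist of the indicators of $k$ points of mass $1/(2n_2)$. Give the target random noiseless values $\pm s$ at these points. Each point is missed with probability at least $1/2$, so the expected risk is $\Omega(s^2k/n_2)$.

## 5 Least Squares with Concentrated Covariances

We now study the estimator of Du et al. It chooses $\hat\phi$ to minimize $\sum_t\min_w\|y_t-\phi(X_t)w\|^2$, and then fits the target head by least squares. The labels are $f_t(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The functions $f_t$ may be unbounded, and the distributions $p_t$ may differ.

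**Assumption 5.1 (concentration).** The features are square integrable. With probability at least $1-\delta/3$,
$$
0.9\|h\|_{p_t}^2\le\tfrac1{n_1}\|h(X_t)\|^2\le1.1\|h\|_{p_t}^2\qquad\text{for all }t\le T,\ \phi\in\Phi,\ h\in V_\phi+V_{\phi^*}.
$$
For each fixed $\phi$, the same statement holds for the target task, with $n_2$ in place of $n_1$.

**Assumption 5.2 (dominance and nondegeneracy).** For some $c>0$, we have $\|h\|_{p_t}^2\ge c\|h\|_{p_{T+1}}^2$ for all such $t$ and $h$. The coordinates of $\phi^*$ are linearly independent in $L^2(p_t)$ for each $t\le T$.

Apart from linear independence, these conditions follow from the hypotheses of either low-dimensional theorem of Du et al. In the linear case with invertible source covariances, independence is no restriction. Write the true $d\times k$ matrix as $B^*=B'G$ with $B'$ of rank $k$, and replace every head $w$ by $Gw$. This preserves coverage.

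**Theorem 5.1 (main theorem for least squares).** *Let $\Phi$ be finite or piecewise polynomial, with $\mathcal C$ given by Proposition 3.2, and let $u=\mathcal C+\log(40/\delta)$. Under Assumptions 3.1, 5.1 and 5.2, with probability at least $1-\delta$,*
$$
\mathbb E_\nu\mathrm{ER}(\hat f)\lesssim\frac{\tau\sigma^2}c\bigg(\frac u{n_1T}+\frac1{n_1}\sqrt{\frac{ku}T}\bigg)+\sigma^2\,\frac{k+\log\frac1\delta}{n_2}.
$$
*If $p_1=\dots=p_T$, the expression in large parentheses can be replaced by $\varepsilon(u,\sigma)$.*

Appendix B contains the proof.

**Remark 5.1 (linear representations).** The linear theorem of Du et al. gives
$$
\sigma^2\Big(\frac{kd\log(\kappa n_1)}{cn_1T}+\frac{k+\log(1/\delta)}{n_2}\Big)\quad\text{provided that }cn_1\ge n_2,
$$
where $\kappa$ is a joint condition number of the source covariances. Theorem 5.1 applies with $u\asymp dk\log N+\log\frac1\delta$ and without the proviso. With the proviso, it implies their bound with $\kappa$ deleted. Indeed, $\sqrt{ku/T}\le k+u/T$, and $n_1\ge d$ gives $\frac{d\log T}T\lesssim\frac{d\log n_1}T+1$ by separating the cases $T\le n_1^2$ and $T>n_1^2$.

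## 6 A Matching Lower Bound

The lower bound holds even if the learner knows $p$ and may output any predictor.

**Theorem 6.1 (minimax lower bound).** *Let $\mathcal C\ge1$, $T\gg k$, $n_1\ge2$, $\tau\ge2$ and $0\le\lambda\le s^2/(4k\tau)$. Put*
$$
\varepsilon_*=\frac{\mathcal C}{n_1T}+\min\bigg\{\frac{s^2\mathcal C}{\lambda n_1^2T},\ \frac1{n_1}\sqrt{\frac{k\mathcal C}T}\bigg\}.
$$
*There are a distribution $p$ and a class $\Phi$ with $\log|\Phi|\le\mathcal C$ such that the following holds. For every learner, some instance with Gaussian noise satisfies Assumptions 3.1 and 4.1, has $\lambda_k\ge\lambda$, and with probability at least $1/16$ gives*
$$
\mathbb E_\nu\mathrm{ER}(\hat f)\gtrsim s^2\min\Big\{1,\ \frac{k+\mathcal C}{n_2},\ \frac k{n_2}+\tau\varepsilon_*\Big\}.\tag{5}
$$
*For $n_1=1$, the statement holds with $\varepsilon_*=\infty$.*

Appendix C contains the proof. In the few-shot regime, each entry of the minimum is attained with probability $19/20$. The zero predictor attains the first. The target stage run over $\bigcup_{\phi\in\Phi_0}\mathcal G_\phi$ attains the second, as shown at the end of the proof of Theorem 4.1. Theorem 4.1 attains the third. Hence (5) is the minimax rate up to a universal constant.

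## 7 Conclusion

Learning a general representation does not require learning the source tasks. Two samples per task suffice, and (5) gives the exact tradeoff between the number of tasks, their size and their diversity.

The optimality is in the worst case over classes of a given complexity, so particular classes may admit better rates. Our estimator searches a net and is not computationally efficient. We also leave open the rate for general classes when the input distributions differ and covariances do not concentrate.

## Appendix A. Proof of Theorem 4.1

We prove two claims about the source stage and two about the target stage. The estimator (4) is analyzed separately in Lemma A.5. Throughout, $s=1$, so $|f_t|\le1$. Write $E_\phi=N\mathcal E(\phi)/4$, and let $\phi_0$ minimize $\mathcal E$ over $\Phi_0$.

**Claim A.1 (accuracy of comparisons).** *With probability at least $1-\delta/4$, every $\phi\in\Phi_0$ satisfies*
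$$
|S(\phi,\phi_0)-(E_\phi-E_{\phi_0})|\lesssim\beta_\phi\sqrt{E_\phi}+\beta_\phi^2,\qquad
\beta_\phi^2=u+k+\sqrt{uT}\,\|P_\phi-P_{\phi_0}\|_F .
$$

*Proof.* Generate the source data as follows. Draw $\xi_j,\xi_j'$ for $j\le N/2$, i.i.d. from $p$. Assign the $\xi_j$ to the first-half positions of all tasks by a uniform permutation. Assign the $\xi'_j$ to the second-half positions by an independent one. Then draw the labels. The objects $\mathcal H$, $\Phi_0$, $P_\phi$ and $\phi_0$ depend only on $\hat p$. Fix an ordered pair $(\phi,\phi')$ in $\Phi_0$.

*Step 1: the permutations and labels.* Condition on all $\xi_j,\xi_j'$. The families $(Z_i)$ and $(Z_j')$ are then independent of each other. The inequality of Carlen, Lieb and Loss (2006) states that, for a uniform permutation $\pi$ and nonnegative functions $F_i$,
$$
\mathbb E\prod_iF_i(\pi(i))\le\prod_i\big(\mathbb EF_i(\pi(i))^2\big)^{1/2}.
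$$
The labels are independent given the permutations. Integrating them out first, and then using Jensen's inequality, gives condition (i) of Lemma A.5 for both families.

Each input has conditional law at most $2\hat p$, and each task has $n_1/2$ positions in each half. Thus, for $g\in\mathcal H^T$,
$$
\sum_i\mathbb E\langle Z_i,g\rangle^2\le\sum_t\|A^\top g_t\|^2 .
$$
The same holds for $(Z'_j)$ with $R$ in place of $A$. Both operators are contractions, so condition (ii) holds. Taking traces and using $A=(P_{\phi'}-P_\phi)P_{\phi'}$, we may take $K=T\|P_\phi-P_{\phi'}\|_F^2$.

Let $a=\sum_i\mathbb EZ_i$ and $b=\sum_j\mathbb EZ_j'$ be the conditional means, and let $\rho^2=u+\sqrt{Ku}$. By Lemma A.5, with probability at least $1-3e^{-u}$,
$$
|\hat Q(\phi,\phi')-\langle a,b\rangle|\lesssim\rho(\|a\|+\|b\|)+\rho^2 .
$$

*Step 2: the split into halves.* Put $a^*=\frac{\sqrt{n_1}}2(Af_t)_{t\le T}$ and $b^*=\frac{\sqrt{n_1}}2(Rf_t)_{t\le T}$. With $U(x)=\frac{\sqrt{n_1}}{2N}(f_t(x)A\chi_x)_{t\le T}$, we have
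$$
a=2\sum_jU(\xi_j),\qquad a^*=\sum_j\big(U(\xi_j)+U(\xi_j')\big).
$$
Condition now only on the unordered pairs $\{\xi_j,\xi_j'\}$, which determine $\hat p$. Then $a-a^*$ is a sum of the vectors $U(\xi_j)-U(\xi_j')$ with independent uniform signs. Its covariance satisfies $\Sigma\preceq2\sum_xU(x)U(x)^\top$, where $x$ runs over the $N$ pooled inputs. By Cauchy–Schwarz and $|f_t|\le1$,
$$
\sum_x\langle U(x),g\rangle^2\le\tfrac14\|g\|^2,\qquad\sum_x\|U(x)\|^2\le\tfrac14\|A\|_F^2\le\tfrac k4 .
$$
Hence $\Sigma\preceq I/2$ and $\operatorname{tr}\Sigma\le k/2$. For an independent standard Gaussian vector $G$,
$$
\mathbb Ee^{\|a-a^*\|^2/2}=\mathbb Ee^{\langle G,a-a^*\rangle}\le\mathbb Ee^{G^\top\Sigma G/2}=\det(I-\Sigma)^{-1/2}\le e^{k/2}.
$$
So $\|a-a^*\|^2\le k+2u$ with probability at least $1-e^{-u}$. The same argument applies to $b-b^*$.

*Step 3: conclusion.* The range of $R$ lies in that of $P_\phi^\perp$, so $\|b^*\|\le\sqrt{E_\phi}$. Since $A=P_\phi^\perp-P_\phi^\perp P_{\phi'}^\perp$, we have $\|a^*\|\le\sqrt{E_\phi}+\sqrt{E_{\phi'}}$. Also $\langle a^*,b^*\rangle=\frac{n_1}4\sum_t\langle Af_t,f_t\rangle$. Therefore, with probability at least $1-5e^{-u}$,
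$$
\Big|\hat Q(\phi,\phi')-\frac{n_1}4\sum_t\langle P_\phi^\perp P_{\phi'}f_t,f_t\rangle\Big|\lesssim\sqrt{\rho^2+k}\,\big(\sqrt{E_\phi}+\sqrt{E_{\phi'}}\big)+\rho^2+k .
$$
Take a union bound over the pairs $(\phi,\phi_0)$ and $(\phi_0,\phi)$, at a cost of $10e^{\mathcal C-u}=\delta/4$. The claim follows from (3) and $E_{\phi_0}\le E_\phi$. ∎

Define $\hat\lambda_r$ like $\lambda_r$, with $\hat p$ in place of $p$. The nonzero values $\hat\lambda_r$, $r\ge1$, are also the nonzero eigenvalues of the operator $\frac1T\sum_tf_tf_t^\top$ on $\mathcal H$.

**Claim A.2 (guarantee on the pooled inputs).** *On the event of Claim A.1, for every $0\le r\le k$ with $\hat\lambda_r>0$,*
$$
\mathcal E(\hat\phi)\le4\,\mathcal E(\phi_0)+\frac{CB_r}N,\qquad B_r=u+k+\sqrt{uT(k-r)}+\frac u{n_1\hat\lambda_r}.
$$

*Proof.* Let $\Pi$ project onto the top $r$ eigenvectors of this operator. Then $\operatorname{tr}(P_\phi^\perp\Pi)\le\mathcal E(\phi)/\hat\lambda_r$, so
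$$
\|P_\phi-\Pi\|_F^2=\operatorname{rank}P_\phi-r+2\operatorname{tr}(P_\phi^\perp\Pi)\le k-r+2\mathcal E(\phi)/\hat\lambda_r .
$$
Apply this to $\phi$ and to $\phi_0$. The triangle inequality gives
$$
\beta_\phi^2\lesssim u+k+\sqrt{uT(k-r)}+\sqrt{E_\phi\,u/(n_1\hat\lambda_r)}.
$$
Claim A.1 and two applications of the AM–GM inequality now yield
$$
S(\phi,\phi_0)\ge\tfrac12E_\phi-E_{\phi_0}-CB_r\qquad\text{for all }\phi\in\Phi_0 .
$$
Since $S$ is antisymmetric, $\max_\phi S(\phi_0,\phi)\le E_{\phi_0}+CB_r$. By the definition of $\hat\phi$,
$$
\tfrac12E_{\hat\phi}-E_{\phi_0}-CB_r\le S(\hat\phi,\phi_0)\le\max_\phi S(\phi_0,\phi)\le E_{\phi_0}+CB_r .\qquad∎
$$

For the target stage, fix the target head and write $f=f_{T+1}$. Let $\zeta\ge0$ be the least number such that, for all $g\in\bigcup_\phi V_\phi$,
$$
\|\bar g-f\|_p^2\le3\|\bar g-f\|^2+\zeta\qquad\text{and}\qquad\|\bar g-f\|^2\le3\|\bar g-f\|_p^2+\zeta .
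$$

**Claim A.3 (comparison of clipped norms).** $\ \log\mathbb Ee^{N\zeta/8}\lesssim\mathcal C+k\log N$.

*Proof.* We use offset symmetrization, as in Liang et al. (2015). Let $\ell=(\bar g-f)^2/4\in[0,1]$. Let $\ell_i$ be its values on the pooled inputs, and $\ell_i'$ its values on an independent copy. By Jensen's inequality and symmetry,
$$
\mathbb Ee^{N\zeta/8}\le1+2\,\mathbb E\sup_g\exp\Big(\tfrac12\sum_i(\ell_i'-3\ell_i)\Big).
$$
Swap each input with its copy according to a uniform sign $\epsilon_i$. The exponent becomes $\sum_i\big[\epsilon_i(\ell_i'-\ell_i)-\frac12(\ell_i+\ell_i')\big]$. For fixed $g$, its exponential has mean at most $1$ over the signs, because $(\ell_i'-\ell_i)^2\le\ell_i+\ell_i'$.

The loss $\ell$ is $1$-Lipschitz in $\bar g$, so passing to the net of Definition 3.1(b) changes the exponent by at most $2$. Hence $\mathbb Ee^{N\zeta/8}\le1+2e^{2+\mathcal C}(3N)^{2k}$. ∎

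**Claim A.4 (guarantee on the target task).** *Run the target stage over $\bigcup_{\phi\in\Psi}\mathcal G_\phi$, where the finite set $\Psi\subseteq\Phi$ depends only on the source data. Conditionally on the source data and the target head,*
$$
\log\mathbb E\exp\Big(\frac{\eta n_2}8\|\hat f-f\|_p^2\Big)\lesssim n_2\min_{\phi\in\Psi}\|P_\phi^\perp f\|^2+n_2\zeta+k+\log|\Psi| .
$$

*Proof.* Let $\mathcal R(g)=\|\bar g-f\|_p^2+\|g-\bar g\|^2$. Since $|f|\le1$, we have $|g-f|=|g-\bar g|+|\bar g-f|$ pointwise. Hence
$$
\tfrac16\big(\|g-f\|^2-2\zeta\big)\le\mathcal R(g)\le3\|g-f\|^2+\zeta .\tag{6}
$$
Take the best $\phi\in\Psi$ and round the coordinates of $P_\phi f$ toward zero. This gives a grid point $g_0$ with
$$
\|g_0-f\|^2\le\min_{\phi\in\Psi}\|P_\phi^\perp f\|^2+k/n_2 .
$$

For a grid point $g$, let $\ell=(y-\bar g)^2-(y-\bar g_0)^2=(\bar g_0-\bar g)(2y-\bar g-\bar g_0)$. Then
$$
\mathbb E\ell=\|\bar g-f\|_p^2-\|\bar g_0-f\|_p^2,\qquad
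\mathbb E\ell^2\le16\|\bar g-\bar g_0\|_p^2\le32\big(\mathcal R(g)+\mathcal R(g_0)\big).
$$
Using $e^{\sin x}\le1+x+2x^2$ and $64\eta=1/2$, we obtain
$$
\mathbb Ee^{-S'(g,g_0)}\le\exp\Big(\eta n_2\big[\tfrac32\mathcal R(g_0)-\tfrac12\mathcal R(g)\big]\Big).
$$
Put $\Xi=\max_g\{\frac14\eta n_2\mathcal R(g)-S'(g,g_0)\}$. Then
$$
\mathbb Ee^\Xi\le e^{3\eta n_2\mathcal R(g_0)/2}\sum_ge^{-\eta n_2\mathcal R(g)/4}.
$$
Suppose $g\in\mathcal G_\phi$ has integer coordinates $z$, and let $z^*$ be the corresponding real coordinates of $P_\phi f$. Then $n_2\|g-f\|^2\ge\|z-z^*\|^2$. By (6), the sum over $\mathcal G_\phi$ is at most
$$
e^{\eta n_2\zeta/12}\sum_{z\in\mathbb Z^{k'}}e^{-\eta\|z-z^*\|^2/24}\le e^{\eta n_2\zeta/12+Ck}.
$$
Bounding $\mathcal R(g_0)$ by (6), we see that $\log\mathbb Ee^\Xi$ satisfies the claimed bound. Finally, antisymmetry and the definition of $\hat g$ give
$$
\tfrac14\eta n_2\mathcal R(\hat g)-\Xi\le S'(\hat g,g_0)\le\max_gS'(g_0,g)\le\Xi .
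$$
Thus $\frac{\eta n_2}8\|\hat f-f\|_p^2\le\Xi$. ∎

*Proof of Theorem 4.1.* Apply Claim A.4 with $\Psi=\{\hat\phi\}$, moving its right side into the exponent. Average this bound and Claim A.3 over the target head, and use Jensen's inequality to bring $\mathbb E_\nu$ inside the exponentials. By Markov's inequality, with probability at least $1-\delta/2$,
$$
\mathbb E_\nu\mathrm{ER}(\hat f)\lesssim\mathbb E_\nu\|P_{\hat\phi}^\perp f_{T+1}\|^2+\frac{u+k\log N}N+\frac{k+\log\frac1\delta}{n_2}.
$$
By (1), the first term is at most $\tau\mathcal E(\hat\phi)$. The net contains some $\phi$ with $\|P_\phi-P_{\phi^*}\|\le N^{-1/2}$, so $\mathcal E(\phi_0)\le1/N$. Claim A.2 therefore gives $\mathcal E(\hat\phi)\lesssim\min_rB_r/N$.

It remains to replace $\hat\lambda_r$ by $\lambda_r$. Let $r$ attain the minimum in (2). There is nothing to do if $r=0$. Otherwise put $\iota=\log(4k/\delta)\lesssim\log(N/\delta)$, and distinguish two cases.

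Suppose $N\lambda_r\ge8\iota$. The empirical $T\times T$ matrix is a sum of $N$ independent positive semidefinite matrices of norm at most $1/N$. Restrict it to the span of the top $r$ eigenvectors of its mean. The matrix Chernoff bound (Tropp, 2012) gives $\hat\lambda_r\ge\lambda_r/2$, except with probability at most $re^{-N\lambda_r/8}\le\delta/4$.

Suppose $N\lambda_r<8\iota$. Then use $B_0$ instead, together with
$$
\frac1{n_1}\sqrt{\frac{ku}T}\le\frac u{n_1\iota}+\frac{k\iota}N\le\frac{8u}{\lambda_rn_1^2T}+\frac{k\iota}N .
$$
In both cases $\mathcal E(\hat\phi)\lesssim\varepsilon(u,1)+k\iota/N$. The failure probabilities sum to at most $\delta$, which proves the theorem.

Taking $\Psi=\Phi_0$ in the first step gives instead the bound $O\big(\frac{k+u}{n_2}+\frac{u+k\log N}N\big)$ used in Section 6. ∎

### A.1 Technical Lemmas

**Lemma A.5 (inner product of two means).** *Let $u\ge1$. Let $(Z_i)$ and $(Z'_j)$ be finite families of random vectors in a Euclidean space, independent of each other. Suppose that each family satisfies*

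- *(i) $\mathbb E\prod_iF_i(Z_i)\le\prod_i(\mathbb EF_i(Z_i)^2)^{1/2}$ for all nonnegative functions $F_i$;*
- *(ii) $\Gamma:=\sum_i\mathbb EZ_iZ_i^\top\preceq I$.*

*Let $a=\sum_i\mathbb EZ_i$, $\ b=\sum_j\mathbb EZ_j'$, $\ K\ge\sum_i\mathbb E\|Z_i\|^2$ and $\rho^2=u+\sqrt{Ku}$. With probability at least $1-3e^{-u}$, the estimator (4) satisfies*
$$
|\hat Q-\langle a,b\rangle|\lesssim\rho(\|a\|+\|b\|)+\rho^2 .
$$

*Proof.* We may assume $K\ge u$. Let $q(x)=\min\{1,x^2\}$, and define
$$
\Delta(v)=\Big|\sum_i\sin\langle v,Z_i\rangle-\langle v,a\rangle\Big|+\sum_iq(\langle v,Z_i\rangle).
$$
A centered Gaussian variable $\gamma$ satisfies $\gamma^2\ge\mathbb E\gamma^2$ with probability above $1/4$. Hence
$$
\min\{1,\mathbb E\gamma^2\}\le4\,\mathbb Eq(\gamma).\tag{7}
$$

*Step 1: a fixed direction.* Let $w=2\sin x+2q(x)$. Then $w\le2x+3x^2$ and $|w|\le\min\{4,4|x|\}$. Therefore $e^w\le1+w+4w^2\le1+2x+68x^2$. Applying (i) for $v$ and for $-v$ gives
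$$
\mathbb Ee^{\Delta(v)}\le2e^{34v^\top\Gamma v}.\tag{8}
$$
In particular, for fixed $v$ with $\|v\|^2\le u$, we have $\Delta(v)\lesssim u$ with probability at least $1-e^{-u}$.

*Step 2: all directions.* Let $G\sim\mathcal N(0,\theta I)$ with $\theta=\sqrt{u/K}$. By (8) and Markov's inequality, $\mathbb E_Ge^{\Delta(G)-34G^\top\Gamma G}\le2e^u$ with probability at least $1-e^{-u}$. On this event, the variational formula for relative entropy gives, for all $v$ with $\|v\|^2\le u$,
$$
\mathbb E_G\Delta(v+G)\le34(u+\theta K)+\frac u{2\theta}+u+\log2\lesssim\rho^2 .
$$
For a centered Gaussian $\gamma$, symmetry gives $q(x)\le2\mathbb Eq(x+\gamma)$. Also $\mathbb E\sin(x+\gamma)=e^{-\mathbb E\gamma^2/2}\sin x$, so (7) gives $|\sin x-\mathbb E\sin(x+\gamma)|\le4\mathbb Eq(\gamma)$. Hence $\Delta(v)\le2\mathbb E_G\Delta(v+G)+4\mathbb E_G\Delta(G)$, and
$$
\Delta^*:=\sup_{\|v\|^2\le u}\Delta(v)\lesssim\rho^2 .
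$$

*Step 3: the weights.* By the minimax theorem,
$$
J^*:=\min_\omega J(\omega)=\max_{M\succeq0,\ \operatorname{tr}M=u}\ \sum_i\min\{1,Z_i^\top MZ_i\}.
$$
Take $G'\sim\mathcal N(0,M)$. By (7) and $q(tx)\le\max\{1,t^2\}q(x)$, the sum is at most $4\,\mathbb E(1+\|G'\|^2/u)\,\Delta^*=8\Delta^*$. Thus $J^*\lesssim\rho^2$.

*Step 4: the weighted sum.* Let $\|v\|^2\le u$ and $x_i=\langle v,Z_i\rangle$. At the optimal weights, both $\sum_i\omega_ix_i^2$ and $\sum_i(1-\omega_i)^2$ are at most $J^*$. Write
$$
\langle v,\hat a\rangle-\sum_i\sin x_i=\sum_i\omega_i(x_i-\sin x_i)-\sum_i(1-\omega_i)\sin x_i .
$$
We have $|x-\sin x|\le2|x|\sqrt{q(x)}$ and $|\sin x|\le\sqrt{q(x)}$. By Cauchy–Schwarz,
$$
|\langle v,\hat a-a\rangle|\le\Delta(v)+3\sqrt{J^*\Delta(v)}.
$$
Taking the supremum over $v$ gives $\sqrt u\,\|\hat a-a\|\lesssim\rho^2$. If $b\ne0$, apply Step 1 to the fixed vector $v=\sqrt u\,b/\|b\|$. This gives $|\langle b,\hat a-a\rangle|\lesssim\rho\|b\|$, outside a further event of probability $e^{-u}$.

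*Step 5: the second family.* Condition on $\hat a$. If $\hat a\neq0$, apply Step 1 to $(Z_j')$ with $v=\sqrt u\,\hat a/\|\hat a\|$. Outside a third event of probability $e^{-u}$,
$$
|\hat Q-\langle\hat a,b\rangle|\lesssim\sqrt u\,\|\hat a\|\lesssim\sqrt u\,\|a\|+\rho^2 .
$$
Adding the bound on $|\langle b,\hat a-a\rangle|$ finishes the proof. ∎

We next bound the nets. Warren's theorem, in the form of Pollack and Roy (1993), says that $m$ polynomials of degree at most $L$ in $D$ variables take at most $(CmL)^D$ sign vectors in $\{-,0,+\}^m$.

**Lemma A.6 (rational families).**

- *(a) Let $\Theta\subseteq\mathbb R^D$. Suppose the coordinates of $h:\Theta\to[-1,1]^m$ are ratios of polynomials of degree at most $L$, with positive denominators. For $0<\epsilon\le1$, the set $h(\Theta)$ has an $\epsilon$-net in $\ell_\infty$ of size at most $(CmL/\epsilon)^D$.*
- *(b) Let a matrix $B(\theta)$ have $k$ columns and polynomial entries of degree at most $L$. Its rank is determined by the signs of $k$ polynomials of degree at most $2kL$. On each set of constant rank, the entries of $P_{B(\theta)}$ are ratios of polynomials of degree at most $2kL$, with a common positive denominator.*

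*Proof.* (a) Partition $\Theta$ by the signs of $h_i-l\epsilon$, for integers $|l|\le1/\epsilon$. Clear denominators, apply Warren's theorem, and choose one point from each cell.

(b) Let $H=BB^\top$, and let $\pi_j$ be the $j$-th elementary symmetric function of its eigenvalues. This is a polynomial in $\theta$ of degree at most $2jL$. The rank $r$ is the largest $j\le k$ with $\pi_j>0$. The polynomial $\sum_{j\le r}\pi_{r-j}(-z)^j$ vanishes at the nonzero eigenvalues and equals $\pi_r$ at zero. Hence $P_B^\perp=\pi_r^{-1}\sum_{j\le r}\pi_{r-j}(-H)^j$. ∎

*Proof of Proposition 3.2.* For Definition 3.1(b), compare each value $g(x)$, $x\in X$, with the thresholds $l/N$, $|l|\le N$. There are $m\le2N(2N+1)$ comparisons, and their outcomes determine $\bar g(X)$ to within $1/N$.

For a single $\phi$, Sauer's lemma bounds the number of outcomes by $(m+1)^k\le(3N)^{2k}$. This settles finite classes, for which (a) is immediate.

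For a piecewise polynomial class, apply Warren's theorem on each piece in the $D+k$ variables $(\theta,w)$. This gives (b). Lemma A.6 with entrywise accuracy $1/(2N^{3/2})$ gives (a).

Linear maps have $(M,D,L)=(1,dk,1)$. For networks we count activation patterns as in Bartlett et al. (2019). Once the patterns of earlier layers on $X$ are fixed, the at most $2ND$ preactivations of the next layer are polynomials of degree at most $L$. Applying Warren's theorem at each layer gives $M\le(CNDL)^{DL}$. ∎

## Appendix B. Proof of Theorem 5.1

Work on the events of Assumption 5.1, using the target statement for $\hat\phi$, which is independent of the target sample. Each $\phi^*(X_t)$ then has rank $k$.

Stack the source labels as $y=F+z\in\mathbb R^N$, where $z$ is the noise. Let $\mathbf P_\phi$ be block diagonal with blocks $P_{\phi(X_t)}$. Write $\mathbf P_*=\mathbf P_{\phi^*}$ and $\Lambda=\|\mathbf P_{\hat\phi}^\perp F\|^2$.

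**Claim B.1 (guarantee on source data).** *With probability at least $1-\delta/6$ over $z$,*
$$
\Lambda\lesssim\sigma^2\big(u+\sqrt u\,\|\mathbf P_{\hat\phi}^\perp\mathbf P_*\|_F\big).
$$

*Proof.* It suffices to consider those $\phi$ with $\mathbf P_\phi^\perp F\ne0$. Let $v_\phi$ be the unit vector in this direction. Optimality gives $\|\mathbf P_{\hat\phi}^\perp(F+z)\|^2\le\|\mathbf P_*^\perp z\|^2$. Expanding and using the AM–GM inequality,
$$
\Lambda\le z^\top H_{\hat\phi}z,\qquad H_\phi=4v_\phi v_\phi^\top+2(\mathbf P_\phi-\mathbf P_*).
$$
Since $\operatorname{rank}\mathbf P_\phi\le kT=\operatorname{rank}\mathbf P_*$, we have
$$
\operatorname{tr}H_\phi\le4,\qquad\|H_\phi\|\le6,\qquad\|H_\phi\|_F\le4+2\sqrt2\,\|\mathbf P_\phi^\perp\mathbf P_*\|_F .
$$
The trace bound is where the cost $kT$ of the source heads cancels.

The matrices $H_\phi$ have a $1/N$-net in Frobenius norm of size $e^{O(\mathcal C)}$. This is immediate for a finite class. In the piecewise polynomial case, split each piece according to the ranks of the $T$ blocks. By Lemma A.6(b) and Warren's theorem, this creates at most $(Ck^2TL)^D$ parts. On each part, $H_\phi$ is rational of degree $O(TkL)$ with a positive denominator. Apply Lemma A.6(a) to $H_\phi/6$ with accuracy $1/(6N^2)$.

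For a fixed symmetric matrix $H$, the Hanson–Wright inequality gives
$$
z^\top Hz\le\sigma^2\big(\operatorname{tr}H+C\sqrt x\,\|H\|_F+Cx\|H\|\big)
$$
with probability at least $1-e^{-x}$. Take a union bound over the net with $x=Cu$. Passing from the net to all $\phi$ costs $\|z\|^2/N$, which is $O(\sigma^2u)$ by the same inequality. ∎

*Proof of Theorem 5.1.* Let $d_t(h)$ be the $L^2(p_t)$ distance from $h$ to $V_{\hat\phi}$, and let $P=P_{\hat\phi(X_{T+1})}$. Assumption 5.1 gives
$$
\mathrm{ER}(\hat f)\lesssim\frac{\|P^\perp f_{T+1}(X_{T+1})\|^2+\|Pz_{T+1}\|^2}{n_2}\lesssim d_{T+1}(f_{T+1})^2+\sigma^2\,\frac{k+\log\frac1\delta}{n_2}.
$$
The last step uses a $\chi^2$ tail bound for the target noise $z_{T+1}$, with failure probability $\delta/6$. By (1), dominance and concentration,
$$
\mathbb E_\nu\,d_{T+1}(f_{T+1})^2\le\frac\tau{cT}\sum_{t\le T}d_t(f_t)^2\le\frac{\tau\Lambda}{0.9\,cN}.
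$$
The first assertion follows from Claim B.1 and $\|\mathbf P_{\hat\phi}^\perp\mathbf P_*\|_F^2\le kT$.

Now let $p_1=\dots=p_T=p$. Choose an $L^2(p)$-orthonormal basis $\psi_1,\dots,\psi_k$ of $V_{\phi^*}$ that diagonalizes $\frac1T\sum_tf_t\otimes f_t$, with eigenvalues $\lambda_j$. Then $d_1(\psi_j)\le1$, and
$$
\sum_j\lambda_jd_1(\psi_j)^2=\frac1T\sum_td_1(f_t)^2\le\frac\Lambda{0.9N}.
$$
Concentration gives $P_{\phi^*(X_t)}\preceq\frac1{0.9n_1}\sum_j\psi_j(X_t)\psi_j(X_t)^\top$. Hence, for every $r$ with $\lambda_r>0$,
$$
\|\mathbf P_{\hat\phi}^\perp\mathbf P_*\|_F^2\le\frac{1.1}{0.9}\,T\sum_jd_1(\psi_j)^2\lesssim T(k-r)+\frac\Lambda{n_1\lambda_r}.
$$
Substituting this into Claim B.1 and solving for $\Lambda$ gives $\Lambda/N\lesssim\sigma^2\varepsilon(u,\sigma)$. ∎

## Appendix C. Proof of Theorem 6.1

Rescale so that $s^2=2$. We use $\mathcal N(0,1)$ noise and regression functions bounded by $1$. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products and satisfies $\mathrm{TV}^2\le H^2\le\mathrm{KL}$.

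**Claim C.1 (an unknown head hides a sign).** *Let $P_\pm$ be the law of $w(\beta,\pm\alpha)+\mathcal N(0,I_2)$, where $w$ is a uniform sign. Then $H^2(P_+,P_-)\le8\alpha^2\min\{1,\beta^2\}$.*

*Proof.* Relative to $\mathcal N(0,I_2)$, the densities are $p_\pm=e^{-(\alpha^2+\beta^2)/2}\cosh(\beta x\pm\alpha y)$. Thus
$$
\frac{p_+-p_-}{p_++p_-}=\tanh(\beta x)\tanh(\alpha y).
$$
Under $(P_++P_-)/2$, the coordinates $X,Y$ are independent, with second moments $1+\beta^2$ and $1+\alpha^2$. Therefore
$$
H^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}=2\,\mathbb E\tanh^2(\beta X)\;\mathbb E\tanh^2(\alpha Y).
$$
Finally, $\mathbb E\tanh^2(\beta X)\le\min\{1,\beta^2(1+\beta^2)\}\le2\min\{1,\beta^2\}$, and likewise for $\alpha$. ∎

*Proof of Theorem 6.1.* We give two constructions. The first, for $\mathcal C\ge k$, yields the lower bound $\min\{1,\mathcal C/n_2,\tau\varepsilon_*\}$ up to a constant. The second yields $\min\{1,k/n_2\}$. The better of the two gives (5), and the second alone suffices when $\mathcal C<k$.

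*Step 1: the class.* Let $m=\lfloor\mathcal C/k\rfloor$, so that $2km\ge\mathcal C$. Inputs are pairs $(j,l)$ with $j\in[k]$ and $0\le l\le m$. The point $(j,0)$ has mass $1/(2k)$, and every other point has mass $1/(2km)$. For a small universal constant $c_0>0$, put
$$
a^2=c_0\min\Big\{\frac1\tau,\ \frac{\mathcal C}{\tau n_2},\ \varepsilon_*\Big\},\qquad b^2=\max\{a^2,4k\lambda\}\le\frac2\tau .
$$
For $\epsilon\in\{\pm1\}^{k\times m}$, define
$$
\phi_\epsilon(j,0)=b\,e_j,\qquad\phi_\epsilon(j,l)=a\,\epsilon_{jl}\,e_j\quad(l\ge1).
$$
This class has $\log|\Phi|\le\mathcal C$.

Draw $\epsilon$ and the source heads $w_t^*\in\{\pm1\}^k$ uniformly and independently. Let $\nu$ be uniform on $\{\pm\sqrt{\tau/2}\}^k$. All regression functions are then bounded by $1$.

Call the source heads *good* if $\frac1T\sum_tw_t^*w_t^{*\top}\succeq I/2$. Since $T\gg k$, subgaussian covariance concentration shows that they are good with probability at least $7/8$. Good heads satisfy Assumption 3.1 and give $\lambda_k\ge b^2/(4k)\ge\lambda$.

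*Step 2: flipping one sign.* Compare the laws of the data when only $\epsilon_{jl}$ is flipped. The source heads are integrated out, and the target head is revealed.

Condition on the inputs of one source task. Let $\alpha^2$ be $a^2$ times the number of its inputs equal to $(j,l)$. Let $\beta^2$ be the sum of the squared $j$-th features of its other inputs. Only labels in block $j$ are affected. After a rotation, they consist of the pair in Claim C.1 and independent noise. If $\alpha\beta=0$, the two laws agree. Over the inputs,
$$
\mathbb E\alpha^2=\frac{n_1a^2}{2km},\qquad\mathbb E[\alpha^2\beta^2]\le\frac{n_1a^2}{2km}\cdot\frac{(n_1-1)b^2}k .
$$
The target sample contributes relative entropy $n_2\tau a^2/(2km)\le c_0$. Altogether,
$$
H^2\le\frac{8Na^2}{\mathcal C}\min\Big\{1,\frac{(n_1-1)b^2}k\Big\}+c_0 .
$$
The first term vanishes if $n_1=1$. It is at most $16c_0$ if $a^2\le2c_0\,\mathcal C/N$. In the remaining case,
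$$
a^2\le2c_0\min\bigg\{\frac{2\mathcal C}{\lambda n_1^2T},\ \frac1{n_1}\sqrt{\frac{k\mathcal C}T}\bigg\}.
$$
The first term is then at most $8n_1^2Ta^2b^2/(k\mathcal C)$. This is at most $128c_0$ if $b^2=4k\lambda$, and at most $32c_0^2$ if $b=a$. Hence $\mathrm{TV}\le1/2$ for small enough $c_0$.

*Step 3: from signs to risk.* We follow Assouad's argument. Estimate $\epsilon_{jl}$ by the sign of $(w^*_{T+1})_j\,\hat f(j,l)$. Each estimate is wrong with probability at least $(1-\mathrm{TV})/2\ge1/4$. If $\varphi$ is the fraction of wrong estimates, then $\mathrm{ER}(\hat f)\ge\tau a^2\varphi/8$.

Since $0\le\varphi\le1$ and the heads are good with probability at least $7/8$, some $\epsilon$ and some good heads give $\mathbb E\varphi\ge1/8$. For this instance, $\mathbb E_\nu\varphi\ge1/16$ with probability at least $1/16$. This proves the first lower bound.

*Step 4: the cost of the target head.* Take $m=1$, $a=b=\sqrt{2/\tau}$, the single representation with $\epsilon\equiv1$, and any good source heads. Then $\lambda_k\ge1/(2k\tau)\ge\lambda$. Let $\gamma^2=c_0\min\{1,k/n_2\}$, and let $\nu$ be uniform on $\{\pm\gamma\sqrt{\tau/2}\}^k$.

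The target function equals $\pm\gamma$ on each of $k$ blocks of mass $1/k$. Flipping one block has relative entropy $2n_2\gamma^2/k\le2c_0$. So at every input, the predictor has the wrong sign with probability at least $1/4$. Apply the argument of Step 3 to the $p$-mass of the wrongly signed inputs. It gives $\mathbb E_\nu\mathrm{ER}(\hat f)\gtrsim\gamma^2$ with probability at least $1/16$. ∎
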